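# Minimax Post-Training for Generative Recommenders: Why the Reward Weight Must Be Exponential

Claude

*Autonomous unpublished manuscript*

## Abstract

Reward-weighted SFT post-trains a recommender by multiplying each logged log-likelihood by a function $w$ of the observed reward. The usual choice $w(r)=\exp(r/\lambda)$ comes from a KL penalty, a derivation that neither accounts for reward noise nor determines $\lambda$. We ask which function $w$ has the smallest worst-case regret when different items have different, unknown noise. We prove that among all nonnegative measurable functions the minimizer is unique up to scale, and that it is an exponential. For $\sigma$-sub-Gaussian noise and a benchmark item logged with probability at least $p$, the optimal temperature is $\sigma/\sqrt u$ and the minimax regret is exactly $\sigma(u-1)/\sqrt u$, where $(u-1)e^{u/2}=(1-p)/p$. When mean rewards lie in an interval of length $R$, other weights gain only $(c+o(1))\sigma^3/R^2$, and we determine $c$. For small $p$, every nearly optimal weight grows at nearly the optimal exponential rate. Over several rounds of data collection, the unique minimax schedule has constant temperature.

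## 1 Introduction

Generative recommenders are pretrained to imitate logged interactions, whether or not users enjoyed them. A simple remedy is to continue supervised fine-tuning (SFT) with each interaction weighted by its reward. Chidambaram et al. (2026) argue for the weight $\exp(r/\lambda)$ in this setting, a method they call Exp-RSFT. They bound how far reward noise can push the tilted policy below the logging policy, and they find that it outperforms linear weighting on four datasets.

The practical advantages of Exp-RSFT are shared by every function of the observed reward. Linear weights, thresholds and clipped exponentials also work offline, without a reward model or propensity scores. Is there a statistical reason to prefer the exponential to all of them? A good weight must cope with three difficulties.

- **Popularity.** A good item may be logged rarely, so the weight must grow quickly enough to overcome logging frequency.
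- **Unequal Noise.** A mediocre item with polarized ratings sometimes receives a very high reward. A weight that grows too quickly promotes it.
- **Unknown Reward Level.** The best available reward varies across users, and one function must serve them all.

We solve the resulting minimax problem over functions. Our contributions are as follows.

- **The exponential is the only minimax weight.** This holds for any noise class defined by the everywhere-finite moment generating function of a reference law. We assume no monotonicity, continuity or invariance of the competing weights, and the criterion contains no regularizer (Theorem 4.2).
- **A bounded reward scale allows a small gain, which we compute.** We find the sharp second-order term of the minimax regret (Theorem 4.3). We also prove approximate uniqueness on a finite scale (Theorem 4.4) and near-optimality with finite data (Proposition 4.5).
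- **Annealing is strictly suboptimal in the worst case.** With $K$ rounds of fresh data, the minimax regret falls by exactly $\sqrt K$, and only one schedule attains it (Theorem 5.1).

## 2 Related Literature

Linear reward weighting goes back to Dayan and Hinton (1997). Exponential weighting is used by Peters and Schaal (2007), Wang et al. (2018), Peng et al. (2019) and Nair et al. (2020). Its attraction to lucky outcomes is well known (Levine, 2018).

The closest uniqueness result we know is due to Shu et al. (2026). For deterministic rewards, they show that the exponential is the only weight whose fitted policy equals the KL-regularized optimum. There the regularizer and its temperature are given. Here both the functional form and the temperature follow from unregularized regret.

Other work compares reward transformations under noise. Russo (2026) proves that success conditioning, which corresponds to linear weighting, cannot lower value. He also gives an identity showing that transformations such as thresholding can amplify improvement at the risk of misalignment. We find the transformation that resolves this tradeoff in the worst case. Goschin et al. (2011) compare selection rules under noisy fitness. Schlag (1998) singles out proportional imitation among rules that never lower expected payoff, a different criterion from ours. Štrupl et al. (2022) and Wang et al. (2026) study convergence under repeated linear weighting.

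Several of our tools are classical. The uniqueness proof uses the Liouville property of centered random walks (Chung and Fuchs, 1951; Choquet and Deny, 1960). The bounded case uses the inequality of Kearns and Saul (1998) and the interpolation method for moment problems (Karlin and Studden, 1966). Inverse-square corrections with a cosine profile also occur for a bounded normal mean (Bickel, 1981) and for fronts with a cutoff (Brunet and Derrida, 1997).

## 3 Background

### 3.1 Problem Setting

We work in a contextual bandit and suppress the context, since all statements hold for each context separately. An *instance* consists of a finite catalog $\mathcal A$, a logging policy $\pi_\beta$ with full support, mean rewards $r^*(a)$, and noise variables $\xi_a$. Each logged interaction draws $a\sim\pi_\beta$ and records an independent copy of $r^*(a)+\xi_a$. A policy has value $V^\pi=\sum_a\pi(a)r^*(a)$.

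Fix a coverage level $p\in(0,1)$ and put $\kappa=(1-p)/p$. We consider instances in which some item has logging probability at least $p$. Let $a^*$ have the largest mean among those items. The *regret* of $\pi$ is $r^*(a^*)-V^\pi$.

**Assumption 3.1 (Noise Envelope).** There is a nondegenerate, centered law $\nu$ for which $\Lambda(t)=\log\int e^{tz}\,\nu(dz)$ is finite on $\mathbb R$. Every noise variable is *admissible*, meaning that it is centered and
$$\mathbb E e^{t\xi}\le e^{\Lambda(t)}\qquad\text{for all }t\in\mathbb R.$$

The choice $\nu=N(0,\sigma^2)$ gives the sub-Gaussian class of Chidambaram et al. (2026). The uniform law on $\{-b,b\}$ gives all centered noise bounded by $b$. Different items may have different noise laws.

### 3.2 Policy Optimization with a General Weight

A *weight* is a Borel function $w:\mathbb R\to[0,\infty)$ that is not identically zero. The population SFT loss $-\mathbb E[w(r)\log\pi(a)]$ is minimized by
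$$\pi_w(a)\propto\pi_\beta(a)\,\mathbb E\,w(r^*(a)+\xi_a).\tag{1}$$
If the normalizer is zero, training has no signal and we set $\pi_w=\pi_\beta$. If it is infinite, we count the regret as infinite.

Chidambaram et al. analyze a tilt formed from one noisy observation per item. We analyze the minimizer of the training loss, with fresh noise in each interaction.

Let $\mathcal R(w)$ be the supremum of the regret of $\pi_w$ over all instances. Let $\mathcal R_R(w)$ be the supremum over instances whose means lie in $[0,R]$.

## 4 Theoretical Analysis

As a first step, we reduce the problem to two items: a noiseless benchmark with mean $x$, and a noisy competitor with mean $x-d$ (proof in Appendix A.1).

**Proposition 4.1 (Two-Item Reduction).** *Let $\tau>0$. If $\mathcal R(w)\le\tau$, then for every $x$, every $d>\tau$ and every admissible $\xi$,*
$$\tau\,w(x)\ \ge\ \kappa\,(d-\tau)\,\mathbb E\,w(x-d+\xi).\tag{2}$$
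*The converse holds when $w$ is positive, convex and of at most exponential growth. Both statements hold for $\mathcal R_R$ with $x$ and $x-d$ restricted to $[0,R]$.*

For $w(r)=e^{kr}$ with $k>0$, the worst case of (2) is $\xi\sim\nu$ and $d=\tau+1/k$. This weight therefore has worst-case regret at most $\tau$ exactly when
$$G(k,\tau):=\log\frac{\kappa}{k\tau}-k\tau-1+\Lambda(k)\le0.\tag{3}$$
Optimizing $k$ leads to constants $\theta,\Delta,\rho>0$, defined by
$$\big(\theta\Lambda'(\theta)-1\big)e^{\theta\Lambda'(\theta)-\Lambda(\theta)}=\kappa,\qquad \Delta=\Lambda'(\theta),\qquad\rho=\Delta-\frac1\theta.\tag{4}$$
The positive solution $\theta$ exists and is unique, because $\theta\Lambda'(\theta)$ increases strictly from $0$ to $\infty$ and the exponent is increasing. Our main result says that no other function matches this exponential (proof in Appendix A.2).

**Theorem 4.2 (Unique Minimax Weight).** *Under Assumption 3.1, every weight satisfies $\mathcal R(w)\ge\rho$. Equality holds if and only if, for some $C>0$,*
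$$w(r)=C\exp(r/\lambda^*)\quad\text{for every }r\in\mathbb R,\qquad\lambda^*=1/\theta.$$

Baseline invariance suggests that an exponential might be one minimizer, as in the Hunt–Stein principle of statistics. It does not suggest uniqueness, since invariant problems often have non-invariant minimax rules. The reason for uniqueness is that (2), at the optimal level, makes $w(r)e^{-\theta r}$ superharmonic for a random walk whose drift is exactly zero.

For the rest of the main text, take $\nu=N(0,\sigma^2)$. With $u=\theta^2\sigma^2$, equation (4) becomes
$$(u-1)e^{u/2}=\kappa,\qquad\lambda^*=\frac{\sigma}{\sqrt u},\qquad\Delta=\sigma\sqrt u,\qquad\rho=\sigma\,\frac{u-1}{\sqrt u}.\tag{5}$$

If $1/p$ is an integer, the competitor can be split into $\kappa$ identical items. The theorem then also holds for a fixed catalog of size $1/p$ under uniform logging, where propensity scores carry no information. In that case
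$$\rho\sim\sigma\sqrt{2\log|\mathcal A|},\qquad\lambda^*\sim\frac{\sigma}{\sqrt{2\log|\mathcal A|}}.$$
The optimal temperature thus falls as the catalog grows. By comparison, the temperature that Chidambaram et al. show is sufficient to limit degradation grows like $\sigma\sqrt{\log|\mathcal A|}$.

Theorem 4.2 allows arbitrary mean rewards, while rating scales are bounded. The next result measures the value of knowing the scale (proof in Appendix A.3).

**Theorem 4.3 (Sharp Correction on a Bounded Scale).** *Let $t>0$ solve $2t\tanh(t/2)=u$, and put $v=t/\sinh t$. For fixed $p$ and $\sigma$, as $R\to\infty$,*
$$\inf_w\mathcal R_R(w)=\rho-\big(c+o(1)\big)\frac{\sigma^3}{R^2},\qquad c=\frac{\pi^2v^2\,(u-1)}{2\sqrt u\,(u+1)}.$$

On $[0,R]$, the weights constructed in the proof have the form $e^{r/\lambda^*}\cos^b\!\big(\omega(r-R/2)\big)$. Here $\omega$ is slightly below $\pi/R$ and $b$ is slightly below $vu/(u+1)$. The factor $v<1$ appears because the decisive noise for these weights is a two-point law. Linear weighting behaves very differently. For $w(r)=\max(r,0)$, two noiseless items with means $R$ and $R/2$ already give regret $R\kappa/(2\kappa+4)$.

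Uniqueness also has a quantitative form that requires no limit in $R$ (proof in Appendix A.4).

**Theorem 4.4 (Stability).** *Let $p\le1/4$, $R\ge\Delta$ and $\varepsilon\in[0,1/2]$. Suppose $\mathcal R_R(w)\le\rho+\varepsilon\lambda^*$. Then $w>0$ on $[\Delta,R]$. For all $x,y\in[\Delta,R]$ with $|x-y|\ge\sigma\sqrt{u/\kappa+\varepsilon}$,*
$$\left|\lambda^*\,\frac{\log w(y)-\log w(x)}{y-x}-1\right|\le4\sqrt{\frac1\kappa+\frac\varepsilon u}.$$

Taking $\varepsilon=0$, any weight that matches the guarantee of Exp-RSFT has logarithmic slope $(1\pm O(\sqrt p))/\lambda^*$ at these scales. For small $p$, it cannot be clipped well inside the range.

Finally, implementations often compute weights from a whole batch, using baselines, standardization or ranks. Given $n$ interactions, a *batch rule* maps the reward vector to a probability vector $(\omega_1,\dots,\omega_n)$. It returns the weighted maximum likelihood policy $\hat\pi(a)=\sum_i\omega_i\mathbf 1\{a_i=a\}$. This extra freedom helps little (proof in Appendix A.5).

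**Proposition 4.5 (Finite Samples).** *Let the means lie in $[0,R]$, with $R\ge\Delta$. For every $n\ge1$, every batch rule has worst-case expected regret at least $(1-p)\rho$. The rule $\omega_i\propto\exp(r_i/\lambda^*)$ has expected regret at most*
$$\rho+\frac{\lambda^*(2+u/6)}{np}+Re^{-np}.$$

Although the weights can vary by a factor of $e^{R/\lambda^*}$ or more, no such factor enters the bound.

## 5 Extension to Multiple Rounds

Suppose the fitted policy is deployed, fresh data are logged, and training is repeated. Using strictly positive weights $w_1,\dots,w_K$ fixed in advance, iteration of (1) gives
$$\pi_K(a)\propto\pi_\beta(a)\prod_{i=1}^K\mathbb E\,w_i(r^*(a)+\xi_a).$$
One might expect a benefit from annealing, or from using one round to offset another round's preference for risk. In the worst case there is none (proof in Appendix A.6).

**Theorem 5.1 (Unique Minimax Schedule).** *For $\sigma$-sub-Gaussian noise and unrestricted means, the worst-case regret of $\pi_K$ is at least $\rho/\sqrt K$. Equality holds if and only if, for some constants $C_i>0$,*
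$$w_i(r)=C_i\exp\!\left(\frac{r}{\sqrt K\,\lambda^*}\right)\qquad\text{for all }i\text{ and }r.$$

## 6 Numerical Values

The table evaluates the formulas above. We report no training experiments.

| $p$ | $u$ | $\lambda^*/\sigma$ | $\rho/\sigma$ | $c$ |
|---|---|---|---|---|
| 0.5 | 1.48 | 0.82 | 0.39 | 0.46 |
| 0.1 | 3.00 | 0.58 | 1.16 | 0.44 |
| 0.01 | 5.98 | 0.41 | 2.04 | 0.094 |
| 0.001 | 9.53 | 0.32 | 2.76 | 0.0076 |

The temperature depends only weakly on coverage. Chidambaram et al. report their best results for $\lambda$ between about $0.5$ and $1$, on public datasets where rating prediction errors are about one star. This is the same order as $\lambda^*$, although their ranking metrics differ from our regret.

## 7 Limitations

Our lower bounds concern weighted SFT. A method that estimates each item's mean can reach zero regret with enough data. We assume exact fitting within each context and do not model parameter sharing. Unequal noise is essential: if all items share one noise law, it cancels from (1) under exponential weights. The optimal temperature depends on $p$ and on the noise envelope. For fixed finite $R$, we do not determine the exact minimax weight.

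## Impact Statement

This work is theoretical. One practical implication is that overly sharp reward weighting can promote polarizing items over items that users prefer on average.

## A Proofs

### A.1 Proposition 4.1 Proof

Take a noiseless item with mean $x$ and logging probability $p$, and a second item with reward $x-d+\xi$. Put $m=\mathbb Ew(x-d+\xi)$, which is finite because the regret is finite. If $w(x)+\kappa m=0$, both sides of (2) vanish. Otherwise the regret is $d\kappa m/(w(x)+\kappa m)$, and bounding it by $\tau$ gives (2).

For the converse, take any instance and write
$$x=r^*(a^*),\qquad d_a=x-r^*(a),\qquad m_a=\mathbb Ew(r^*(a)+\xi_a).$$
Jensen's inequality gives $m_{a^*}\ge w(x)$. Every other item satisfies $(d_a-\tau)m_a\le\tau w(x)/\kappa$, by (2) if $d_a>\tau$ and trivially otherwise. Hence
$$\sum_a\pi_\beta(a)(d_a-\tau)m_a\le-p\tau w(x)+(1-p)\tau w(x)/\kappa=0.$$
This says that the regret is at most $\tau$. ∎

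### A.2 Theorem 4.2 Proof

We include a proof of the classical Liouville property in the form we need.

**Lemma A.1.** *Let $Y$ be centered with finite variance, and write $Ph(x)=\mathbb Eh(x+Y)$. Suppose $h:\mathbb R\to[0,\infty)$ is Borel and $h\ge Ph$ everywhere. Then for Lebesgue-almost every $x$, we have $h(x+Y)=h(x)$ almost surely.*

*Proof.* Let $F(y)=y/(1+y)$ and $g=F(h)$. Monotonicity and concavity give $g\ge F(Ph)\ge Pg$. Choose a smooth, compactly supported $\phi\ge0$ that equals $1$ on $[-1,1]$, and put $\phi_L(x)=\phi(x/L)$. Since $0\le g\le1$ and $\mathbb EY=0$, Taylor's formula gives
$$\int\phi_L\,(g-Pg)=\int g(x)\big(\phi_L(x)-\mathbb E\phi_L(x-Y)\big)\,dx\le\frac{\mathbb EY^2\,\|\phi''\|_1}{2L}.$$
Letting $L\to\infty$ shows that $g=Pg$ almost everywhere. At such a point, $h(x)=Ph(x)$ and Jensen's inequality is an equality. Strict concavity of $F$ gives the claim. ∎

Equation (4) says that $\kappa e^{\Lambda(\theta)-\theta\Delta}=\theta\rho$, so $G(\theta,\rho)=0$. Since $G$ decreases strictly in $\tau$, the weight $Ce^{\theta r}$ has worst-case regret exactly $\rho$. It remains to show that $\mathcal R(w)\le\rho$ forces this form.

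**Step 1: A superharmonic function.** Put $h(x)=w(x)e^{-\theta x}$. Apply (2) with $\tau=\rho$ and $d=\Delta+s$, where $s>-1/\theta$. Using $d-\rho=(1+\theta s)/\theta$ and the identity above, we obtain
$$h(x)\ge\psi(s)\,\mathbb E\big[e^{\theta\xi-\Lambda(\theta)}h(x-s+\xi-\Delta)\big],\qquad\psi(s)=(1+\theta s)e^{-\theta s}.\tag{6}$$
Let $Y+\Delta$ have law $e^{\theta z-\Lambda(\theta)}\nu(dz)$. This law has mean $\Lambda'(\theta)=\Delta$, so $Y$ is centered. Taking $\xi\sim\nu$ in (6) gives
$$h(x)\ge\psi(s)\,Ph(x-s).\tag{7}$$
The case $s=0$ and Lemma A.1 show that $E=\{x:h(x)=Ph(x)\}$ has a null complement. In particular, $E$ is dense.

**Step 2: The function is constant on $E$.** By (7), $h(x)\ge\psi(x-y)h(y)$ whenever $y\in E$ and $|x-y|<1/\theta$. Given $x,y\in E$, join them by $N$ steps of length $O(1/N)$ through points of $E$. Since $\log\psi(s)=O(s^2)$, multiplying the inequalities gives $h(x)\ge e^{-O(1/N)}h(y)$. By symmetry, $h$ equals a constant $C\ge0$ on $E$. Letting $y\to x$ within $E$ then gives $h(x)\ge C$ for every real $x$.

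**Step 3: There are no exceptional points.** Fix $x_0\in\mathbb R$ and an interval $J$ of length $\delta$ with $\nu(J)>0$. Let $Z\sim\nu$ and $b=\mathbb E[Z\mid Z\in J]$. Define $\xi=b$ on $\{Z\in J\}$ and $\xi=Z$ otherwise. This noise is admissible by conditional Jensen.

Apply (6) with $x=x_0+\Delta-b+s$, and let $s\to0$ along values for which $x\in E$. Since $h\ge C$ everywhere,
$$C\ge C\Big(1-\mathbb E\big[e^{\theta Z-\Lambda(\theta)};Z\in J\big]\Big)+\nu(J)\,e^{\theta b-\Lambda(\theta)}h(x_0).$$
Therefore
$$h(x_0)\le C\,\mathbb E\big[e^{\theta(Z-b)}\mid Z\in J\big]\le Ce^{\theta\delta}.$$
Letting $\delta\to0$ gives $h\equiv C$. Finally, $C>0$ because $w$ is not identically zero. ∎

### A.3 Theorem 4.3 Proof

Rescale so that $\sigma=1$. Then $\Delta=\theta=\sqrt u>1$ and $\rho=\theta-1/\theta$. The *$k$-tilt* of $\xi$ is its law reweighted in proportion to $e^{k\xi}$.

We use the Kearns–Saul inequality (Kearns and Saul, 1998; see Berend and Kontorovich, 2013, for a proof). If $t>0$ and $\chi$ is Bernoulli with mean $q=1/(1+e^t)$, then
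$$\mathbb Ee^{s(\chi-q)}\le\exp\!\left(\frac{(1-2q)s^2}{4t}\right)\qquad\text{for all }s\in\mathbb R.\tag{8}$$

**Lemma A.2 (Two-Point Noise).**

1. *For each real $b$, some admissible $\xi$ has $\Pr(\xi=b)\ge1/(1+e^{b^2/2})$.*
2. *For $k>0$, let $t>0$ solve $2t\tanh(t/2)=k^2$. With $\chi$ and $q$ as in (8), the variable $\xi_k=(2t/k)(\chi-q)$ is admissible and satisfies $\mathbb Ee^{k\xi_k}=e^{k^2/2}$. Its $k$-tilt has mean $k$ and variance $t/\sinh t$.*

*Proof.* For the first part, take $\xi=0$ if $b=0$. Otherwise take $t=b^2/2$ and $\xi=b(\chi-q)/(1-q)$. This is admissible by (8), since $1-2q\le(1-q)^2$.

For the second part, $1-2q=\tanh(t/2)$, so (8) gives admissibility. Since $1-q+qe^{2t}=e^t$, we have $\mathbb Ee^{k\xi_k}=e^{t(1-2q)}=e^{k^2/2}$. Under the tilt, $\chi$ has mean $1-q$. The tilted mean of $\xi_k$ is thus $(2t/k)(1-2q)=k$, and its variance is $(2t/k)^2q(1-q)=t/\sinh t$. ∎

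Suppose $\mathcal R_R(w)\le\tau$ with $0<\tau<\theta$. The first part of the lemma, used in (2) with $d=\theta$, gives
$$w(x)\ge\frac{\kappa(\theta-\tau)}{\tau}\cdot\frac{w(x+y)}{1+e^{(\theta+y)^2/2}}\qquad(x\in[\theta,R],\ y\in\mathbb R).\tag{9}$$
In particular, $w>0$ on $[\theta,R]$.

**Lemma A.3 (Least Tilted Variance).** *If $\xi$ is admissible and $\mathbb Ee^{\theta\xi}=e^{\theta^2/2}$, then its $\theta$-tilt has variance at least $v$.*

*Proof.* The nonnegative function $e^{s^2/2}-\mathbb Ee^{s\xi}$ vanishes at $s=\theta$, so its derivative does too. If $X$ has the tilted law, then
$$\mathbb EX=\theta,\qquad\mathbb Ee^{-\theta X}=e^{-\theta^2/2},\qquad\mathbb E[Xe^{-\theta X}]=0.$$
The $\theta$-tilt $X_0$ of $\xi_\theta$ satisfies the same identities and has variance $v$.

Let $\mathcal V=\operatorname{span}\{1,x,e^{-\theta x},xe^{-\theta x}\}$, and count real zeros with multiplicity. For $g\in\mathcal V$, both $g''$ and $g'''$ are affine functions multiplied by $e^{-\theta x}$. By Rolle's theorem, a nonzero $g$ has at most three zeros, and $x^2-g$ has at most four.

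The first bound implies that some $g\in\mathcal V$ matches the value and derivative of $x^2$ at both atoms of $X_0$. The second implies that these zeros of $x^2-g$ are exactly double and that there are no others. Since $x^2-g$ is positive near $+\infty$, it is nonnegative everywhere. Hence
$$\mathbb EX^2\ge\mathbb Eg(X)=\mathbb Eg(X_0)=\mathbb EX_0^2.\qquad∎$$

**Lemma A.4.** *For every $\gamma\in(0,1)$ there are $D,\eta_0>0$ such that*
$$\mathbb E\exp\!\Big(k\xi-\frac\zeta2\min\{(\xi-d)^2,D^2\}\Big)\le\exp\!\Big(\frac{k^2}2-(1-\gamma)\frac{\zeta v}2\Big)$$
*for all admissible $\xi$, all $d\in\mathbb R$, all $|k-\theta|\le\eta_0$ and all $0<\zeta\le\eta_0$.*

*Proof.* Otherwise the inequality fails along a sequence with $D_n\to\infty$, $k_n\to\theta$, $\zeta_n\to0$, centers $d_n$ and noises $\xi^{(n)}$. The sub-Gaussian bound gives tightness and uniform integrability of all exponential moments. Pass to a subsequence along which $d_n\to d\in[-\infty,\infty]$ and $\xi^{(n)}$ converges in law to an admissible $\xi$.

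Failure gives $\mathbb Ee^{k_n\xi^{(n)}}\ge e^{k_n^2/2-o(1)}$, so $\mathbb Ee^{\theta\xi}=e^{\theta^2/2}$. The $k_n$-tilts $X_n$ converge in law to the $\theta$-tilt $X$ of $\xi$. We may couple them to converge almost surely.

Put $T_n=\min\{(X_n-d_n)^2,D_n^2\}$. Divide the failed inequality by $\mathbb Ee^{k_n\xi^{(n)}}\le e^{k_n^2/2}$ and use $e^{-y}\ge1-y$. This gives
$$\mathbb E\Big[\frac2{\zeta_n}\big(1-e^{-\zeta_nT_n/2}\big)\Big]\le(1-\gamma)v.$$
The integrand is nonnegative and converges to $(X-d)^2\in[0,\infty]$. Fatou's lemma gives $\operatorname{Var}X\le(1-\gamma)v$, contradicting Lemma A.3. ∎

We now prove the theorem.

**Step 1: Comparison functions.** Put $A=1+1/u$ and $B=\theta+1/\rho$, so that $c=\pi^2v^2/(2AB)$. Fix $\gamma\in(0,1/10)$. We will choose $\eta>0$ small in terms of $\gamma$ and $p$, and then let $R\to\infty$ with $\varepsilon$ of order $R^{-2}$. Constants in $O(\cdot)$ depend only on $p$.

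At $(\theta,\rho)$ we have $G=\partial_kG=0$, $\partial_k^2G=A$ and $\partial_\tau G=-B$. Thus, for $|z|\le\eta$ and $0\le\varepsilon\le\eta$,
$$G(\theta+z,\rho-\varepsilon)=(1+O(\eta))\frac{Q(z)}2,\qquad Q(z)=Az^2+2B\varepsilon.\tag{10}$$

For $\alpha\in[1/2,2]$, solve
$$z'=-\frac\alpha vQ(z),\qquad z(R/2)=0,\tag{11}$$
on the interval where $|z|\le\eta$. This interval is centered at $R/2$ and has length
$$\frac v\alpha\int_{-\eta}^{\eta}\frac{dz}{Q(z)}=(1+o(1))\,\frac1\alpha\sqrt{\frac c\varepsilon}.\tag{12}$$
Each step below extends $z$ to $\mathbb R$. In both, write
$$k(x)=\theta+z(x),\qquad\Psi(x)=\int_0^xk(y)\,dy,\qquad\zeta(x)=-z'(x).$$
Where (11) holds,
$$|(\log\zeta)'|=2A\alpha|z|/v=O(\eta).\tag{13}$$

**Step 2: Upper bound.** Take
$$\alpha=(1-\gamma)^{-3},\qquad\varepsilon=c(1-\gamma)^8/R^2,\qquad\tau=\rho-\varepsilon,$$
and take $D,\eta_0$ from Lemma A.4. By (12), the interval in Step 1 contains $[-D,R+D]$ for large $R$. Extend $z$ continuously by constants, and let $w=e^\Psi$.

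For small $\eta$ and large $R$, we have $|k-\theta|\le\eta_0$ and $\zeta\le\min\{\eta_0,k^2\}$. The function $w$ is continuously differentiable, and $w''=(k^2-\zeta)w\ge0$ except at two points. So $w$ is positive, convex and of at most exponential growth.

Fix $x\in[0,R]$ and evaluate $z,k,\zeta$ at $x$. If $\eta$ is small, then for all $y$,
$$\Psi(x+y)-\Psi(x)\le ky-(1-\gamma)\frac\zeta2\min\{y^2,D^2\}.$$
For $|y|\le D$ this follows from (13), and for $|y|>D$ it follows from concavity of $\Psi$.

Apply Lemma A.4 with $(1-\gamma)\zeta$ in place of $\zeta$, and then maximize over $d$ as in (3). For all $d>\tau$ and admissible $\xi$, we obtain
$$\frac{\kappa(d-\tau)\,\mathbb Ew(x-d+\xi)}{\tau\,w(x)}\le\exp\!\Big(G(k,\tau)-(1-\gamma)^2\frac{\zeta v}2\Big)=\exp\!\Big(G(k,\tau)-\frac{Q(z)}{2(1-\gamma)}\Big).$$
By (10), this is at most $1$ for small $\eta$. Proposition 4.1 now gives
$$\mathcal R_R(w)\le\rho-c(1-\gamma)^8/R^2.$$

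**Step 3: Lower bound.** Now take
$$\alpha=1-\gamma,\qquad\varepsilon=c(1-\gamma)^{-4}/R^2,\qquad\tau=\rho-\varepsilon.$$
Extend $z$ by the equation $z'=-(\alpha/v)Q(\bar z)$, where $\bar z$ is $z$ clipped to $[-\eta,\eta]$. Then $\log\zeta$ is $O(\eta)$-Lipschitz on all of $\mathbb R$.

The interval in (12) has length $(1-\gamma+o(1))R$, and outside it $\zeta\ge\alpha A\eta^2/v$. Hence, as $R\to\infty$, we have $\Psi'\to+\infty$ uniformly within any fixed distance of $0$. Similarly, $\Psi'\to-\infty$ uniformly within any fixed distance of $R$.

Suppose that some weight has $\mathcal R_R(w)\le\tau$. At a point $x$, choose
$$j=\theta+\bar z(x),\qquad d=\rho+1/j,\qquad Y=\xi_j-d,\qquad M=\kappa(d-\tau)/\tau.$$
Taking $\eta\le1/2$, there is a constant $L\ge\theta$, depending only on $p$, that bounds both $d$ and $|Y|$. By (2),
$$w(x)\ge M\,\mathbb Ew(x+Y)\qquad(x\in[L,R]).\tag{14}$$

We show that $e^\Psi$ satisfies the reverse inequality strictly. Let $\tilde{\mathbb E}$ denote expectation under the $j$-tilt. Lemma A.2 gives $\tilde{\mathbb E}Y=j-1/j-\rho$, which is $O(\eta)$ and has the sign of $\bar z$. It also gives $\tilde{\mathbb E}Y^2=v+O(\eta)$. The difference $k-j$ is either zero or has the sign of $\bar z$, so $(k-j)\tilde{\mathbb E}Y\ge0$.

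Taylor's formula gives $\Psi(x+Y)-\Psi(x)\ge kY-(1+O(\eta))\zeta Y^2/2$. By Jensen's inequality under the tilt,
$$\log\Big(M\,\mathbb Ee^{\Psi(x+Y)-\Psi(x)}\Big)\ge\log M+\frac{j^2}2-jd-(1+O(\eta))\frac{\zeta v}2.$$
The first three terms on the right sum to
$$G(j,\rho)+\log\frac{(1+j\varepsilon)\rho}{\rho-\varepsilon}=(1+O(\eta))\frac{Q(\bar z)}2.$$
Since $\zeta v=(1-\gamma)Q(\bar z)$ and $Q\ge2B\varepsilon$, a sufficiently small $\eta$ gives
$$M\,\mathbb Ee^{\Psi(x+Y)}\ge e^{\gamma B\varepsilon/2}\,e^{\Psi(x)}.\tag{15}$$

Let $m=\inf_{[L,R]}we^{-\Psi}$. We first check that $m>0$. By (9), $w$ is positive on $[L,R]$. Inequality (2), with $d=\theta$ and Gaussian noise, then bounds $w$ below on this compact interval by a positive multiple of $\int_L^R\min\{w,1\}$.

For $x\in[2L,R-L]$, inequalities (14) and (15) give
$$w(x)e^{-\Psi(x)}\ge e^{\gamma B\varepsilon/2}m.$$
For the remaining points, (9) at level $\rho$ gives $w(x)\ge c_0\,w(x\pm1)$, where $c_0>0$ depends only on $p$. Use the plus sign on $[L,2L]$ and the minus sign on $[R-L,R]$. For large $R$, the behavior of $\Psi'$ near the endpoints gives $c_0e^{\Psi(x\pm1)-\Psi(x)}\ge2$. So $w(x)e^{-\Psi(x)}\ge2m$ at these points.

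Taking the infimum gives $m\ge\min\{2,e^{\gamma B\varepsilon/2}\}\,m$, a contradiction. Thus, for all large $R$,
$$\inf_w\mathcal R_R(w)\ge\rho-c(1-\gamma)^{-4}/R^2.$$
Letting $\gamma\to0$ in Steps 2 and 3, and restoring $\sigma$, proves the theorem. ∎

### A.4 Theorem 4.4 Proof

Take $\sigma=1$ and $\tau=\rho+\varepsilon/\theta<\theta$. Since $\kappa\ge3>e$, equation (5) gives $u>2$. Therefore
$$\frac{\kappa(\theta-\tau)}\tau=e^{u/2}\,\frac{1-\varepsilon}{1+\varepsilon/(u-1)}\ge e^{u/2-3\varepsilon}.$$
By (9), $w>0$ on $[\theta,R]$. Put $f(x)=\log w(x)-\theta x$. For $x,x+z\in[\theta,R]$, inequality (9) gives
$$f(x+z)-f(x)\le3\varepsilon+\frac{z^2}2+e^{-(\theta+z)^2/2}.$$

The function $e^{-y^2/4}$ is $\tfrac12$-Lipschitz, so the last term is at most
$$\big(e^{-u/4}+|z|/2\big)^2\le2e^{-u/2}+z^2/2.$$
Put $\ell^2=u/\kappa+\varepsilon$. Using $e^{-u/2}\le u/\kappa$ and exchanging the two points, we obtain
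$$|f(x+z)-f(x)|\le z^2+3\ell^2.$$

The right side is at most $4\ell|z|$ when $\ell\le|z|\le2\ell$. Any interval of length at least $\ell$ can be divided into steps of such lengths. Hence $|f(y)-f(x)|\le4\ell|y-x|$ whenever $|y-x|\ge\ell$. Dividing by $\theta|y-x|$ proves the claim. ∎

### A.5 Proposition 4.5 Proof

**Step 1: Lower bound.** Take a noiseless item with mean $\Delta$ and logging probability $p$. Give the second item mean $0$. By Lemma A.2, its reward can be chosen to equal $\Delta$ with probability $q\ge1/(1+e^{u/2})$.

Conditional on the whole reward vector, each sample comes from the second item with probability at least $\kappa q/(1+\kappa q)$. Every batch rule therefore has expected regret at least
$$\frac{\Delta\kappa q}{1+\kappa q}\ge\frac{\Delta}{1+\frac1\kappa+\frac1{u-1}}\ge\frac{\Delta}{\big(1+\frac1\kappa\big)\big(1+\frac1{u-1}\big)}=(1-p)\rho.$$

**Step 2: Upper bound.** Let $W$ be the inverse of $y\mapsto ye^y$ on $[0,\infty)$. It is increasing and concave. For $C\ge0$, the first two derivatives of $x\mapsto W(Ce^x)$ are $W/(1+W)\le1$ and $W/(1+W)^3\le4/27$.

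Let $N$ count the samples of $a^*$. The event $N=0$ contributes at most $Re^{-np}$. For $N\ge1$, let $S$ be the sum of $e^{\theta\xi}$ over those samples, and let $U$ be the same sum over the other samples. The bound $(d-\tau)e^{-\theta d}\le e^{-\theta\tau-1}/\theta$ shows that the regret is at most $\tau$ whenever $Ue^{-\theta\tau-1}\le\theta\tau S$. The regret is thus at most $W(U/(eS))/\theta$.

Condition on the sampled items. Then $U$ and $S$ are independent, and $\mathbb EU\le(n-N)e^{u/2}$. Also $S\ge Ne^{\theta\bar\xi}$, where the average noise $\bar\xi$ on $a^*$ is centered with variance at most $\sigma^2/N$. Apply Jensen's inequality in $U$ and Taylor's formula in $\theta\bar\xi$. They bound $\theta$ times the conditional expected regret by
$$W\!\Big(e^{u/2-1}\frac{n-N}N\Big)+\frac{2u}{27N}\ \le\ W\!\Big(e^{u/2-1}\frac{n-N}{N+1}\Big)+\frac{1+2u/27}N.$$

The count $N$ is binomial with success probability at least $p$, so
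$$\mathbb E\frac{n-N}{N+1}\le\kappa,\qquad\mathbb E\Big[\frac1N;N\ge1\Big]\le\mathbb E\frac2{N+1}\le\frac2{np}.$$
A final use of Jensen's inequality, together with $W(\kappa e^{u/2-1})=u-1=\theta\rho$ and $4/27<1/6$, gives the bound. ∎

### A.6 Theorem 5.1 Proof

Let $\theta_K,\Delta_K,\rho_K$ denote $\theta,\Delta,\rho$ divided by $\sqrt K$.

**Step 1: The stated schedule attains the value.** For $w_i(r)=e^{\theta_Kr}$, the product of the expected weights of item $a$ lies between $e^{\sqrt K\theta r^*(a)}$ and $e^{u/2}$ times that quantity. By (5),
$$\max_d\ \kappa(d-\rho_K)\,e^{-\sqrt K\theta d+u/2}=\rho_K.$$
The summation in Appendix A.1 bounds the regret by $\rho_K$. The two-item instance with gap $\Delta_K$ and a Gaussian competitor attains this bound.

**Step 2: Uniqueness almost everywhere.** Suppose a schedule has worst-case regret at most $\rho_K$, and put $h_i(x)=w_i(x)e^{-\theta_Kx}$. Use the two-item instance with gap $\Delta_K$. Since $\kappa(\Delta_K-\rho_K)/\rho_K=e^{u/2}$ and $\theta_K\Delta_K=u/K$, for every $x$ and admissible $\xi$ we have
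$$\prod_ih_i(x)\ge\prod_i\mathbb E\big[e^{\theta_K\xi-u/(2K)}h_i(x+\xi-\Delta_K)\big].\tag{16}$$

For $\xi\sim N(0,\sigma^2)$, the $i$th factor is $Ph_i(x)$, where $P$ is convolution with $N(0,\sigma^2)$. Let $H=\prod_ih_i^{1/K}$. Hölder's inequality gives
$$H\ge\prod_i(Ph_i)^{1/K}\ge PH.$$
By Lemma A.1, there is a point $x$ at which $H(x+Y)=H(x)$ almost surely, with $Y$ Gaussian. So $H$ is constant almost everywhere, and Hölder's inequality is an equality at $x$. The functions $h_i$ are therefore proportional almost everywhere, and each is almost everywhere constant. Rescale the weights so that these constants equal $1$. Then (16) gives $\prod_ih_i\ge1$ everywhere.

**Step 3: Uniqueness everywhere.** Fix $x_0$. Choose $x$ with $h_i(x)=1$ for all $i$, and put $b=x_0-x+\Delta_K$. Let $Z\sim N(0,\sigma^2)$. By continuity, for every $\delta>0$ there is an interval $J$ of length $\delta$ with $\mathbb E[Z\mid Z\in J]=b$.

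Replace $Z$ by $b$ on $\{Z\in J\}$, as in Appendix A.2, and put $\mu=\mathbb E[e^{\theta_KZ-u/(2K)};Z\in J]$. Then (16) gives
$$1\ge\prod_i\big(1-\mu+\mu e^{-\theta_K\delta}h_i(x_0)\big).$$
Take logarithms, divide by $\mu$, and let $\delta\to0$. This yields $\sum_ih_i(x_0)\le K$. Since $\prod_ih_i(x_0)\ge1$, the equality case of the arithmetic–geometric mean inequality forces $h_i(x_0)=1$ for every $i$. ∎
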